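# Revision as Counterconditioning: How Many Associations Linear Transformers Can Keep Up to Date

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear-attention state of size $d\times d$ can identify nearly $d^2$ stored associations, and an error-correcting write can replace an association with a new one. We ask whether a network can do both. The task is to report the latest outcome of each of $n$ cues while the cues are re-paired in any order.

We prove that the long-run capacity is exactly the total key dimension $D$, summed over heads and layers. The upper bound allows any depth, any transition matrices, any feedforward blocks and any readout, and it does not involve the value dimension. With $D+1$ cues, the required memory grows as a power of the context length.

We also bound how long a network can operate above this capacity. With diagonal gates and $L$ layers, surviving $T$ trials takes memory $T^{1/L+o(1)}$, and this is tight. Error correction can last far longer. A two-layer DeltaNet with total key dimension $d$ and $d^2$ state entries can keep $d^{2-\delta}$ cues up to date for $2^{d^{\Omega(1)}}$ trials. At these horizons no write rule beats the exponent $2$ at constant depth, polynomial size and subpolynomial precision.

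## 1 Introduction

Counterconditioning pairs a familiar cue with a new outcome. Sequence models meet it whenever a variable is reassigned or a fact is corrected. The memory must adopt the new outcome and leave all other associations intact, possibly many times over.

Qiao (2025) reads linear-attention write rules as conditioning models and derives two results that bear on this problem. Contiguity learning identifies $\Omega(d_k^2/\log d_k)$ stored pairs, but it keeps a superseded outcome at full strength. The Rescorla–Wagner rule, which is DeltaNet, removes the superseded outcome. That paper treats capacity and re-pairing separately, and proves both results for a single state.

Hu et al. (2026) show that the two goals conflict in one delta-rule head. With a linear readout and the later gates held fixed, fewer than $4d_k/\gamma^2$ writes remain readable at margin $\gamma$. This leaves a network several possible escapes. It could use small margins, decode nonlinearly, or separate erasing from writing. It could also let one layer look up the old outcome so that the next layer subtracts it.

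We show that in the long run none of these adds a single cue. We also show that "the long run" depends strongly on the write rule. For diagonal gates it begins after polynomially many trials. The cue competition built into the delta rule can postpone it for a stretched-exponential time.

**Status of the claims.** Every result is derived, and we report no measurements. Proofs are in Appendix A.

**Contributions.**

1. *An exact capacity law for deep linear attention* (Section 3). The number of cues that can be revised indefinitely equals the total key dimension.
2. *A tight trade-off between depth, memory and lifetime* (Section 4.1). Above capacity, diagonal gating needs memory $T^{1/L+o(1)}$.
3. *A near-quadratic separation between error correction and diagonal gating* (Section 4.2). Over a wide range of horizons their capacities are $d^{2+o(1)}$ and exactly $d$, and DeltaNet has the best exponent of any write rule.

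## 2 The Setting

**The re-pairing protocol.** There are $n$ cues. Trial $t$ presents a cue $c_t$ with an outcome $y_t\in\{-1,+1\}$. After any trial, a cue that has already appeared may be probed. The correct response is its latest outcome.

**Linear attention as a cascade.** Layer $\ell\in\{1,\dots,L\}$ has a state $S^\ell_t\in\mathbb R^{d_\ell\times m_\ell}$, formed by stacking the states of its heads. It evolves by

$$
S_t^\ell=A_t^\ell S_{t-1}^\ell+B_t^\ell+E_t^\ell,\qquad S_0^\ell=E_0^\ell. \tag{1}
$$

The gate $A^\ell_t$ is block diagonal, with one block per head. The gate and the write $B^\ell_t$ are arbitrary functions of $t$, the current trial, and the states of the *lower* layers at times $t-1$ and $t$. The response is an arbitrary function of $t$, the probed cue and all current states. Residual connections, normalization, MLPs and positional encodings are therefore covered. The term $E^\ell_t$ is rounding error.

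A network is *diagonal* if all its gates are diagonal. It is a *DeltaNet* if each head uses

$$
S\leftarrow(I-\beta\,\mathbf k\mathbf k^\top)S+\beta\,\mathbf k\mathbf v^\top,\qquad \|\mathbf k\|=1,\quad 0\le\beta\le1, \tag{2}
$$

and passes on only one read $\mathbf q^\top S$ per token.

**Tracking.** Fix an integer $p\ge1$ and put $\varepsilon=2^{-p}$. A *run* is a sequence of trials together with errors whose entries have magnitude at most $\varepsilon$. A network *tracks $n$ cues for $T$ trials at precision $p$* if, on every run of length at most $T$, all state entries lie in $[-1,1]$ and all responses are correct. The network may be designed for the given $n$ and $T$. Corollary 1 treats exact arithmetic.

**Three measures of size.** We write

$$
D=\sum_\ell d_\ell,\qquad G=\sum_{\text{heads}}(\text{key dimension})^2,\qquad N=\sum_\ell d_\ell m_\ell
$$

for the total key dimension, the number of gate entries and the number of state entries. We call $M=N\lceil p+\log_2 4N\rceil$ the *memory*. Up to a logarithmic factor, it is the number of bits in the state.

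## 3 Cue Overload Under Revision: The Long-Run Capacity

**Theorem 1 (Capacity equals total key dimension).**

1. *If a network tracks $n>D$ cues for $T$ trials, then*
$$T<(15DM)^D.$$
2. *For every arrangement of layers and heads, some DeltaNet with diagonal gates tracks $D$ cues for every $T$, at precision $\lceil\log_2T\rceil+3$.*

For a fixed architecture, $D$ cues therefore cost $O(\log T)$ bits, while $D+1$ cues cost $\Omega(T^{1/D})$ bits. The task itself needs only $n$ bits.

The reason is that a layer can write to a single entry of its state, but its gate acts on all columns at once. A long series of revisions must erase something, since otherwise the state would record the whole series. The proof leaves one cue untouched and revises the others until a further direction in key space has been erased. Each reserved cue forces one more such direction. When none remain, two histories with different correct responses have the same state.

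The conclusion does not depend on rounding. For a network with a real-valued response, let $\mu(T)$ be the smallest value of (correct outcome) × (response) over all error-free runs of length at most $T$ and all probes.

**Corollary 1 (Exact arithmetic).** *Fix a network with $\|A_t^\ell\|\le1$ and bounded writes. Suppose its gates, writes and response are Lipschitz in the states, uniformly in $t$. If $n>D$, there is $c>0$ such that $\mu(T)\le\exp(-cT^{1/D})$ for all large $T$.*

For $n\le D$, the network of Theorem 1(2) keeps a constant margin forever.

Table 1 applies Theorem 1 to common write rules. A head with a scalar gate counts as one row, because its state can be flattened without changing the form of Eq. (1).

**Table 1.** Long-run ceilings for $L$ layers of $H$ heads, each of size $d_k\times d_v$. Short convolutions are not counted. One of width $w$ can be treated as an extra layer with $w$ rows.

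| Variant | Gate of one head | Ceiling |
|---|---|---|
| Linear attention, Mamba-2, MesaNet | scalar | $LH$ |
| Gated linear attention | diagonal | $LHd_k$ |
| DeltaNet, Gated DeltaNet, Kimi Delta Attention, RWKV-7, Gated DeltaNet-2 | non-diagonal | $LHd_k$ |

## 4 Lifetime Above Capacity: What Depth Buys, What Cue Competition Buys

### 4.1 Diagonal Gates

**Theorem 2 (Depth and lifetime).**

1. *If a diagonal network tracks $n>D$ cues for $T$ trials, then*
$$T<(12D^2M)^L.$$
2. *For all $n,L\ge1$ and $b\ge2$, a DeltaNet with $L$ one-row layers and $N=Lnb$ tracks $n$ cues for $T=b^L$ trials at precision $O(\log T)$.*

One-row layers are diagonal. For fixed $n>L$, the least memory of an $L$-layer diagonal network with $D<n$ is therefore $T^{1/L+o(1)}$. With memory polylogarithmic in $T$, operating above capacity requires depth $\Omega(\log T/\log\log T)$. The construction has $D=L$, so the exponent in Theorem 1 cannot be lowered in general.

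### 4.2 Error-Correcting Gates

A non-diagonal gate can move content between rows. In conditioning terms, a non-reinforced trial with a compound cue changes each element's strength according to what the other elements predict. Such trials can discard superseded outcomes selectively.

**Theorem 3 (Near-quadratic capacity under revision).** *For every $\delta\in(0,1)$ there is $\kappa>0$ such that the following holds for all large $d$ and all $2\le T\le2^{d^\kappa}$. Some two-layer DeltaNet with $D\le d$ and $N\le d^2$ tracks at least $d^{2-\delta}$ cues for $T$ trials, at precision $O(\log^2T+\log d)$.*

The construction labels rows by lattice points and gives each cue a straight path through them. All paths have the same step length, so no combination of other cues' steps can connect two points on one cue's path. Moving one cue along its path then cannot carry another cue's old outcome along its own. The first layer records which cues were revised, and the second moves only those that were not.

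The number of gate entries limits what any such construction can achieve.

**Theorem 4 (Gate entries bound the capacity).** *There is a universal constant $C$ with the following property. Let $\lambda=\lceil\log_2 8M\rceil$. If a network tracks $n\ge CG(p+\lambda)\lambda^3$ cues for $T$ trials, then $T<(8M)^L$.*

**Corollary 2 (Two capacity regimes under revision).** *Fix $L\ge2$ and $a\ge3$. Consider networks of depth at most $L$ with $D\le d$, $N\le d^a$ and $p\le(\log_2 dT)^a$. There is a constant $C_a$ such that, as $d\to\infty$, the largest number of cues they can track is as follows.*

| Horizon | Diagonal gates | DeltaNet | Arbitrary gates |
|---|---|---|---|
| $T=d^{\omega(1)}$ and $\log T=d^{o(1)}$ | $d$ | $d^{2+o(1)}$ | $d^{2+o(1)}$ |
| $T\ge d^{C_ad}$ | $d$ | $d$ | $d$ |

## 5 Related Work

**Capacity without revision.** Schlag et al. (2021) note that interference-free retrieval limits a head to $d_k$ pairs. Weaker retrieval criteria allow superlinear capacity (Qiao, 2025; Barnfield et al., 2026; Guo et al., 2026). Theorem 1 shows that revision restores the linear limit under every readout.

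**Revision in one head.** The closest work is Hu et al. (2026), who also follow the difference between the states of two histories. They recover capacity near $d_kd_v$ when old values are supplied externally, and they leave the multi-round capacity of Gated DeltaNet-2 open. Theorem 1 determines that capacity in the worst-case, long-run sense. Theorem 3 needs no external values, and it is consistent with their bound because its margin is small. Koren et al. (2026) report that a second layer repairs recall of repeated keys. Hartl et al. (2026) apply the delta rule to the flattened state, which in our notation makes $D$ as large as $N$.

**Limits of linear recurrences.** With one cue, our task is essentially the flip-flop task, which state-space models solve (Sarrof et al., 2024). Merrill et al. (2026) separate linear from nonlinear recurrences under complexity assumptions. Zubić et al. (2026) obtain depth bounds for function composition from communication complexity. Chung et al. (2026) and Brandoit et al. (2026) show that errors accumulate in affine recurrences. Logarithmic precision overcomes that accumulation for $D$ cues, but it does not help with $D+1$.

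**Sources of the techniques.** Analyzing a cascade one level at a time goes back to Krohn and Rhodes (1965). Chaining collisions to attack the next level is the multicollision idea of Joux (2004). The halving step in Theorem 4 is merge-and-reduce (Munro and Paterson, 1980; Chazelle and Matoušek, 1996). Our constructions merge records on the schedule of Bentley and Saxe (1980). Lattice points on a sphere come from Behrend (1946), and related graphs with unique paths appear in Ruzsa and Szemerédi (1978) and Hesse (2003).

## 6 Discussion: Diagnostics for Revisable Memory

**1. The shape of the state matters.** Qiao (2025) finds that total state size governs recall error when pairs are stored once. Under sustained revision, the governing quantity is $LHd_k$. Doubling $d_k$ and halving $d_v$ doubles the ceiling at the same state size.

**2. Success at one length need not extend.** Theorems 2 and 3 give networks that are perfect on long contexts while far above their long-run capacity. A test of revision should vary the number of revisions and leave some cues untouched over several time scales.

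**3. Feedback removes the ceiling.** Suppose a write may depend on its own layer's state. Then a single row with $n$ entries suffices, using $S\leftarrow S+(y/2-S_c)\,e_c^\top$. The ceiling comes from the combination of gates shared across columns and the absence of such feedback.

## 7 Limitations

The results are worst-case, and the failing sequence depends on the network. The horizons in the impossibility results far exceed present context lengths for large models. The constructions in Theorems 2 and 3 use absolute position and hand-designed feedforward maps of polynomial complexity, and we do not claim that training finds them. Theorem 3 also uses wide one-row heads and small signals.

Eq. (1) excludes softmax layers, chain-of-thought feedback, and gates that read their own layer, as in PH-attention. Our definition of tracking excludes networks that rely on a particular rounding rule. Finally, we locate the collapse from $d^{2-\delta}$ to $d$ cues only between $2^{d^\kappa}$ and $2^{O(d\log d)}$ trials.

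## 8 Conclusion

Storing associations and keeping them up to date draw on different resources. A deep linear-attention network can revise exactly one cue per key dimension indefinitely. Depth and width delay failure above that load by a polynomial amount under diagonal gating. Error correction can sustain a nearly quadratic load for a stretched-exponential time, after which the same limit applies.

## Appendix A: Proofs and Derivations

We write $|X|$ for the largest magnitude of an entry of $X$, and $\|\cdot\|$ for the Euclidean or operator norm.

### A.1 Forks

In A.1–A.4, fix a network that tracks $n$ cues for $T$ trials.

An *$\ell$-schedule* is a finite list of trials with admissible errors that vanish in the layers above $\ell$. An *$\ell$-fork after a run* is a pair of $\ell$-schedules of equal length, called its branches, with two properties:

- Appending either branch to the run gives the same final states in layers $1,\dots,\ell$.
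- Some cue, called the *contested* cue, occurs in both branches and has different last outcomes in them.

Let $\mathsf F_\ell(r,\tau)$ be the following statement. For every run of length at most $T-\tau$ and every set $R$ of $r$ cues, there is an $\ell$-fork after that run, of length at most $\tau$, that uses only cues in $R$.

The two trials $(c,+1)$ and $(c,-1)$ give $\mathsf F_0(1,1)$. An $L$-fork gives two runs with the same length and states but different correct responses. Hence

$$
\mathsf F_L(r,\tau)\ \text{ and }\ r\le n\quad\Longrightarrow\quad T<\tau. \tag{3}
$$

Each impossibility proof passes from $\mathsf F_{\ell-1}(r,\tau)$ to some $\mathsf F_\ell(r',\tau')$. In such a step, *schedule* and *fork* mean $(\ell-1)$-schedule and $(\ell-1)$-fork. We write $d=d_\ell$ and $\Gamma=4d/\varepsilon\ge8$. The *difference* of two runs is the difference of their layer-$\ell$ states. Three facts hold for runs of length at most $T$.

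**(a) Transport.** Suppose two runs have equal length and equal states below layer $\ell$. Appending the same schedule $y$ preserves this, and both runs then use the same gates and writes in layer $\ell$. Their difference $\Delta$ becomes $P_y\Delta$, where $P_y$ is the product of those gates.

In particular, a fork after one of the two runs is also a fork after the other. We can therefore chain $K$ forks. This gives $2^K$ runs, indexed by $\{0,1\}^K$, that agree below layer $\ell$ at the end of every fork. Two of them that take different branches at fork $j$ themselves form a fork, as long as the contested cue of fork $j$ has not been used again.

**(b) Bounded products.** Every such product has $|P_y|\le1/\varepsilon$. To see this, replace the last layer-$\ell$ error before $y$ by $\pm\varepsilon e_ie_1^\top$. After $y$, the two resulting states differ by $2\varepsilon P_ye_ie_1^\top$, and this matrix has entries of magnitude at most $2$. It follows that $\|P_y\|\le\Gamma$. Every column of a difference also has norm at most $2\sqrt d\le\Gamma$.

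**(c) Closing a fork.** Call a fork *tight* if its final difference has $|\Delta|\le\varepsilon$. A layer-$\ell$ error on the last step of one branch can cancel this difference, which turns a tight fork into an $\ell$-fork.

In each of the next three lemmas we fix a run of length at most $T-\tau'$ and a set $R$ of $r'$ cues. We assume, for contradiction, that no tight fork over $R$ of length at most $\tau'$ follows this run. Adding a common prefix to both branches preserves a fork. So no tight fork over $R$ follows any extension over $R$ either, as long as the total added length stays within the budget $\tau'$.

### A.2 Theorem 1 (Capacity Equals Total Key Dimension)

**Lemma 1.** $\mathsf F_{\ell-1}(r,\tau)$ *implies* $\mathsf F_\ell\big(r+d,\,(15dM)^d\tau\big)$.

*Proof.* Put

$$
K=14dM,\qquad \theta_k=\Gamma^{-6(d+1-k)},\qquad t_k=\big((K+1)^k-1\big)\tau .
$$

Call a schedule $z$ *$k$-flat* if $P_z$ has at least $k$ singular values that are at most $\theta_k$. By the min–max principle, this is equivalent to $P_z$ having norm at most $\theta_k$ on some $k$-dimensional subspace.

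*Claim.* Let $0\le k\le d$ and let $R'\subseteq R$ have $r+k-1$ cues. After any extension over $R$ that leaves at least $t_k$ steps of the budget, there is a $k$-flat schedule over $R'$ of length at most $t_k$.

For $k=0$, take the empty schedule. Suppose the claim holds for some $k<d$, and let $R'$ have $r+k$ cues.

Chain $K$ blocks. Block $j$ is a fork over $R'$, with contested cue $c_j$, followed by a $k$-flat schedule $z_j$ over $R'\setminus\{c_j\}$. By (a), the matrix $P_{z_j}$ does not depend on the branches taken earlier. The total length is at most $K(\tau+t_k)\le t_{k+1}$.

Partition the possible layer-$\ell$ states into cubes of side $\theta_0/\Gamma$. The number of cubes is at most

$$
(2\Gamma^{6d+7})^N<\Gamma^{14dN}\le2^K .
$$

So two of the $2^K$ runs end in the same cube. Let $j$ be the last block in which they take different branches. Let $\Delta$ be their difference just after fork $j$. Put $Z=P_{z_j}$, and let $Y$ be the product of gates along their common remainder.

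Since $z_j$ avoids $c_j$, the two runs stopped after $z_j$ form a fork. It is not tight, so $|Z\Delta|>\varepsilon$. Some column $w$ of $\Delta$ therefore satisfies

$$
\|w\|\le\Gamma,\qquad \|Zw\|>\varepsilon\ge4/\Gamma,\qquad \|YZw\|\le\sqrt d\,\theta_0/\Gamma\le\theta_k .
$$

Let $V$ be a $k$-dimensional subspace on which $Z$ has norm at most $\theta_k$. Write $w=w'+w''$ with $w'\in V$ and $w''\perp V$. Then $\|Zw'\|\le\theta_k\Gamma\le1/\Gamma$. Hence $\|Zw''\|\ge1/\Gamma$, and so $\|w''\|\ge\Gamma^{-2}$. It follows that

$$
\|YZw''\|\le\theta_k+\theta_k\Gamma^2\le2\theta_k\Gamma^4\|w''\| .
$$

On the $(k+1)$-dimensional space $V\oplus\mathbb Rw''$, the norm of $YZ$ is thus at most $\theta_k\Gamma+2\theta_k\Gamma^4\le\theta_k\Gamma^5$.

Along either of the two runs, the product over the whole chain has the form $YZX$ with $\|X\|\le\Gamma$. It has $k+1$ singular values that are at most $\theta_k\Gamma^6=\theta_{k+1}$. This proves the claim.

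Now take any fork over $R$, with contested cue $c$, and follow it by a $d$-flat schedule over $R\setminus\{c\}$. The result is a fork of length at most $(K+1)^d\tau\le(15dM)^d\tau$. Each column of its difference has norm at most $\theta_d\Gamma\le\varepsilon$. It is tight, which is a contradiction. ∎

**Part (1).** Apply Lemma 1 for $\ell=1,\dots,L$. This gives $\mathsf F_L(D+1,\tau)$ with $\tau\le(15DM)^D$. Now use (3). ∎

**Part (2).** Give each cue its own row. On trial $(c,y)$, the head containing that row uses the corresponding coordinate vector as its key, with $\beta=1$ and $\mathbf v=(y/2)e_1$. All other heads use $\beta=0$. The gates are diagonal with entries in $\{0,1\}$, so each state entry accumulates error at most $(T+1)\varepsilon\le1/4$. The sign of the first entry of the cue's row is the correct response. ∎

### A.3 Theorem 2(1) (Lifetime of Diagonal Networks)

**Lemma 2.** *If layer $\ell$ is diagonal, then* $\mathsf F_{\ell-1}(r,\tau)$ *implies* $\mathsf F_\ell(r+d,\,12d^2M\tau)$.

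*Proof.* We maintain a main schedule $w$ and a list of *pins*, both initially empty. Pin $a$ consists of a schedule $w_a$ that forms a fork with $w$, the contested cue of that fork, and a set $J_a$ of rows. Whenever we extend $w$, we avoid all pinned cues and extend every existing $w_a$ in the same way. We keep two invariants:

- The sets $J_a$ are pairwise disjoint.
- Each row of the difference of $(w,w_a)$ outside $J_a$ had all entries of magnitude at most $\varepsilon^2$ at some time at or after the pin's creation.

The gates are diagonal, so by (b) the rows outside $J_a$ stay bounded by $\varepsilon$. No fork is tight, so no $J_a$ is empty. There are thus at most $d$ pins, and at least $r$ cues of $R$ are unpinned.

In one round, chain $4M$ forks after $w$, using unpinned cues. There are at most $2^{N(4p+2)}<2^{4M}$ cubes of side $\varepsilon^4/2$, so two of the runs end in the same cube. Write their new parts as $uy$ and $u'y$, where $u$ and $u'$ end with opposite branches of one fork.

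Let $J$ be the set of rows in which the difference after $wu$ and $wu'$ has an entry of magnitude above $\varepsilon^2$. For $i\in J$ we have $|(P_y)_{ii}|\le\varepsilon^2/2$. There are two cases.

- If $J$ is disjoint from every $J_a$, extend the main schedule to $wu$. Add the pin $wu'$ with row set $J$.
- Otherwise choose $a$ and $i\in J\cap J_a$, and extend the main schedule to $wuy$. Row $i$ of the difference for pin $a$ is now bounded by $2\cdot\varepsilon^2/2$. Remove $i$ from $J_a$.

Both cases preserve the invariants. The first case can occur at most $d$ times. The $a$-th pin starts with at most $d-a+1$ rows, so the second case can occur at most $d(d+1)/2$ times. But the budget allows $3d^2>d+d(d+1)/2$ rounds, which is a contradiction. ∎

Applying Lemma 2 to every layer and using (3) proves Theorem 2(1). ∎

### A.4 Theorem 4 (Gate Entries Bound the Capacity)

Let $G_\ell$ be the number of gate entries in layer $\ell$, and put $\gamma=1/(4\lambda)$. Let $W_0$ be the least even integer greater than $4\gamma^{-2}G_\ell\ln(\Gamma^2/\gamma)$, and put $W=\min(W_0,8M)$. Since $\log_2\Gamma\le p+\lambda$, we have $W=O\big(G_\ell(p+\lambda)\lambda^2\big)$.

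**Lemma 3.** $\mathsf F_{\ell-1}(r,\tau)$ *implies* $\mathsf F_\ell(r+\lambda W,\,8M\tau)$.

*Proof.* Let $J\ge0$ be the least integer with $K:=2^JW>4M$. Then $K\le8M$ and $J+1\le\lambda$. If $J\ge1$, then $W=W_0$.

**The chain.** We chain $K$ forks while *holding* some of their indices. Each new fork avoids the contested cues of all held indices. Its own index is then held at level $0$. Whenever $W$ indices are held at a level $i<J$, we release half of them and promote the other half to level $i+1$.

At most $\lambda W$ indices are held at any time, so $r$ cues are always available. At the end, exactly $W$ indices are held, all at level $J$.

Let $S(x)$ be the layer-$\ell$ state after the branches $x$. For $j\le t$, a suffix $y\in\{0,1\}^{t-j}$ and a matrix $P$, define

$$
s_{j,t}(P,y)=\min_{a,a'\in\{0,1\}^{j-1}}\big|P\big(S(a0y)-S(a'1y)\big)\big|,
\qquad
f_{j,t}(P)=\mathbb E_y\min\{1,\,s_{j,t}(P,y)/\varepsilon\},
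$$

where $y$ is uniform. These quantities depend only on the first $t$ forks. Put $\mu_j=f_{j,K}(I)$. By (a),

$$
\mu_j=\mathbb E\,f_{j,t}(P), \tag{4}
$$

where $P$ is the product of gates along uniformly random branches of forks $t+1,\dots,K$. By (b), this product lies in the set $\mathcal P$ of matrices that have the layer's block pattern and satisfy $|P|\le1/\varepsilon$.

**Choosing the half.** Suppose a set $Q$ of $W$ indices must be halved after fork $t$. We show that some half $Q'$ satisfies

$$
2\sum_{j\in Q'}f_{j,t}(P)-\sum_{j\in Q}f_{j,t}(P)\le\gamma W\qquad\text{for all }P\in\mathcal P. \tag{5}
$$

Pair up the indices and choose one from each pair at random. For fixed $P$, the left side of (5) is a sum of $W/2$ independent centered variables in $[-1,1]$. By Hoeffding's inequality, it exceeds $\gamma W/2$ with probability at most $e^{-\gamma^2W/4}$.

The set $\mathcal P$ has an entrywise $(\gamma/\Gamma)$-net with at most $(\Gamma^2/\gamma)^{G_\ell}$ points. By the choice of $W_0$, some $Q'$ gives at most $\gamma W/2$ at every net point. Moving $P$ to a nearest net point changes each $f_{j,t}$ by at most $2d\gamma/(\Gamma\varepsilon)=\gamma/2$. This proves (5), and we promote this half.

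**Most branches remain visible.** Average (5) using (4). The mean of $\mu_j$ over the indices that reach level $i$ is then at least the mean over those that reach level $i+1$, minus $\gamma$.

If $j$ reaches level $J$, its contested cue is never used again. Every pair of full runs $(a0y,a'1y)$ is then a fork, and none is tight, so $\mu_j=1$. Therefore

$$
\frac1K\sum_{j=1}^K\mu_j\ge1-J\gamma\ge\frac34. \tag{6}
$$

**The state is too small for this.** Let $x$ be uniform on $\{0,1\}^K$. Partition the states into cubes of side $\varepsilon/2$, and let $Z$ be the cube containing $S(x)$. Its entropy is at most $N(p+2)\le M$ bits.

Let $\pi_j$ be the probability that $s_{j,K}(I,x_{>j})>\varepsilon/2$. For every such suffix, $Z$ determines $x_j$. The chain rule for mutual information gives

$$
M\ge \mathrm I(Z;x)=\sum_j \mathrm I(Z;x_j\mid x_{>j})\ge\sum_j\pi_j .
$$

Since $\mu_j\le\pi_j+1/2$, the mean in (6) is at most $M/K+1/2<3/4$. This is a contradiction. ∎

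Applying Lemma 3 to every layer gives $\mathsf F_L\big(r,(8M)^L\big)$ with $r=O\big(G(p+\lambda)\lambda^3\big)$. Theorem 4 follows from (3). ∎

### A.5 Theorem 2(2) (Depth Extends the Lifetime)

We use one observation here and in A.6. Suppose a one-row head with $\mathbf k=1$ uses $\beta=1/s$ on its $s$-th write in a time interval, and $\beta=0$ between writes. The first write erases the old state. After the $s$-th write, the head holds the mean of the $s$ values written.

The *summary* of a time interval is the vector in $\{-1,0,1\}^n$ that lists each cue's last outcome in it, with $0$ for absent cues. The summaries of consecutive intervals determine the summary of their union.

Layer $\ell$ has $b$ slots of width $n$. It divides time into intervals of length $b^\ell$, each made of $b$ subintervals. At the end of the $s$-th subinterval it writes, with $\beta=1/s$, the vector that has half of that subinterval's summary in slot $s$ and zeros elsewhere. For layer $1$, this summary is given by the current trial. For a higher layer, it is computed from the $b$ slots that the layer below has just completed.

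Without errors, the entries after the $s$-th write lie in $\{0,\pm1/(2s)\}$. Take $p=\lceil\log_2(16bT)\rceil$. By induction over the layers, all writes are exact and each entry has error at most $(T+1)\varepsilon\le1/(8b)$, so rounding recovers the slots exactly.

For $t<b^L$, write $t=\sum_\ell s_\ell b^{\ell-1}$ in base $b$. The first $s_\ell$ slots of each layer $\ell$ together summarize intervals that partition $\{1,\dots,t\}$. For $t=b^L$, the slots of layer $L$ do so. In both cases they determine every response. ∎

### A.6 Theorem 3 (Near-Quadratic Capacity Under Revision)

**Parameters.** Put

$$
\nu=\lceil4/\delta\rceil,\qquad \kappa=\delta/(4\nu),\qquad h=\lceil\log_2T\rceil,\qquad \eta=1/(2T).
$$

Let $r$ be the largest integer with $(h+1)(2hr)^\nu\le d/2$. Implied constants may depend on $\delta$. Since $h\le2d^\kappa$, we have $h^{\nu+1}=O(\sqrt d)$. Hence $r\to\infty$ and $r^\nu=\Theta(d/h^{\nu+1})$.

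The vectors in $\{0,\dots,r-1\}^\nu$ have at most $\nu r^2$ distinct norms. So we can choose a set $U$ of $\lceil r^{\nu-2}/\nu\rceil$ of them with equal norm. The cues are the pairs $c=(a,u)$ with $a\in\{0,\dots,hr-1\}^\nu$ and $u\in U$. Their number is

$$
n=\Theta\big(h^\nu r^{2\nu-2}\big)=\Theta\big(d^{2-2/\nu}h^{-\nu+2/\nu}\big). \tag{7}
$$

This is $\Omega(d^{2-3\delta/4})$, so $n\ge d^{2-\delta}$ for large $d$.

We first describe the error-free network.

**Layout of layer 2.** Layer 2 has one head. It has one scratch row, and one row $(i,x)$ for each *level* $0\le i\le h$ and each $x\in\{0,\dots,2hr-1\}^\nu$. Its columns are the pairs $(u,\sigma)$ with $u\in U$ and integer $0\le\sigma<\nu hr^2$. For $c=(a,u)$, put

$$
\mathrm{row}_i(c)=(i,\,a+iu),\qquad \mathrm{col}(c)=(u,\langle a,u\rangle).
$$

The entry in this row and column is the *level-$i$ cell* of $c$. Different cues have different cells, because the column determines $u$ and the row then determines $a$.

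**Operations.** Each of the following is one step of Eq. (2).

- *Clear* row $\rho$. Use $\mathbf k=e_\rho$, $\beta=1$ and $\mathbf v=0$.
- *Deposit* outcome $y$ for $c$ at level $j$. Use $\mathbf k=e_{\mathrm{row}_j(c)}$, $\beta=\eta^{2j+1}$ and $\mathbf v=y\,e_{\mathrm{col}(c)}$.
- *Mix* rows $\rho,\rho'$ at rate $\alpha\le1/2$. Use $\mathbf k=(e_\rho-e_{\rho'})/\sqrt2$, $\beta=2\alpha$ and $\mathbf v=0$. Each of the two rows becomes $1-\alpha$ times itself plus $\alpha$ times the other.

A *transfer* of $c$ from level $i$ to level $j>i$ takes three steps, with $\alpha=\eta^{j-i}$. Clear the scratch row, mix it with $\mathrm{row}_i(c)$, and then mix it with $\mathrm{row}_j(c)$. This multiplies the source and target rows by $1-\alpha$, and adds $\alpha^2$ times the old source row to the target row.

**Lemma 4 (Isolation).** *After any sequence of clears, deposits and transfers from the zero state, a transfer of $c'$ adds nothing to any cell of a cue $c\ne c'$.*

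*Proof.* Define the *lag* of the entry in row $(i,x)$ and column $(u,\sigma)$ as

$$
\sigma+i\|u\|^2-\langle x,u\rangle .
$$

Every cell has lag $0$. Consider a transfer of $c'=(a',u')$ from level $i$ to level $j$. In column $(u,\sigma)$, the lag of the target entry exceeds the lag of the source entry by

$$
(j-i)\big(\|u\|^2-\langle u',u\rangle\big)=\tfrac12(j-i)\|u-u'\|^2\ge0 .
$$

By induction, entries of negative lag are therefore always zero.

Now suppose the target entry is a cell of $c=(a,u)$. If $u\ne u'$, the source entry has negative lag, so it is zero. If $u=u'$, then $a+ju=a'+ju'$ forces $c=c'$. ∎

**Filing.** Divide time into *epochs* of $\Lambda=4hn+d$ trials, numbered from $1$. During epoch $e+1$, layer 2 files epoch $e$. Let $2^j$ be the largest power of two dividing $e$, so that $j\le h$. Filing has three stages.

1. For each cue that occurs in epoch $e$, deposit its last outcome in that epoch at level $j$.
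2. For each $i<j$, and each cue that does *not* occur in the epochs $(e-2^i,e]$, transfer that cue from level $i$ to level $j$.
3. Clear all rows of levels $j-1,j-2,\dots,0$, in that order.

Each possible operation is assigned fixed positions in the epoch, and a skipped operation uses $\beta=0$. This takes at most $n+3hn+d\le\Lambda$ steps.

We claim that the following holds once epoch $e$ has been filed.

- If bit $i$ of $e$ is $0$, level $i$ is zero.
- If bit $i$ of $e$ is $1$, level $i$ represents an interval of $2^i$ epochs. These intervals partition $\{1,\dots,e\}$, and lower levels represent later intervals.
- A cue's cell at such a level is zero if the cue is absent from the interval. Otherwise it has the sign of the cue's last outcome in the interval.

The claim is trivial for $e=0$. Assume it for $e-1$. Then level $j$ is zero, and each level $i<j$ represents the epochs $(e-2^{i+1},e-2^i]$.

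By Lemma 4, the level-$j$ cell of a cue receives contributions only from that cue's own deposit and transfers. A transfer from an interval after its last occurrence carries zero. A transfer from an interval before its last occurrence is skipped. So the cell receives exactly one nonzero contribution, of the correct sign, if the cue occurs in $(e-2^j,e]$, and it receives none otherwise. Stage 3 then establishes the claim for $e$.

Apart from clears and these contributions, each step multiplies a cell by a factor in $[1-\eta,1]$. Also $(1-\eta)^T\ge1/2$. Following a value from its deposit through its transfers shows that, at all times,

$$
\text{every nonzero level-}i\text{ cell has magnitude in }\big[\tfrac12\eta^{2i+1},\ \eta^{2i+1}\big]. \tag{8}
$$

**Layer 1.** A *recorder* is a pair of one-row heads that take turns over consecutive intervals of a fixed length. The active head averages its values as in A.5. The idle head uses $\beta=0$, so it holds the average over the previous interval. Layer 1 has $h+1$ recorders, all of width $\Lambda$.

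The first recorder uses intervals of one epoch. At step $s$ of an epoch it writes $\frac{z}{4n}e_s$, where $z\in\{1,\dots,2n\}$ encodes the current trial. It thus holds a transcript of the current and previous epochs.

For each $i<h$, a further recorder uses intervals of $2^i$ epochs and writes $e_{c_t}/2$. If $2^i$ divides $e$, then throughout epoch $e+1$ its idle head shows which cues occurred in $(e-2^i,e]$. Every filing operation is therefore determined by $t$ and the outputs of layer 1.

**Response.** Suppose $c$ is probed during epoch $e+1$. If $c$ occurs in the transcript, answer from the transcript. Otherwise read layer 2 with $\mathbf q=\sum_ie_{\mathrm{row}_i(c)}$, and return the sign of entry $\mathrm{col}(c)$. That entry is the sum of the cells of $c$.

In the second case, the lowest nonzero cell of $c$ has the correct sign, even in the middle of filing. To see this, let $i$ be the level that held its last occurrence when the filing began.

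- If $i>j$, that cell is unchanged and all lower cells of $c$ stay zero.
- If $i<j$, that cell remains the lowest nonzero one until it is cleared. By then, levels $i+1,\dots,j-1$ have been cleared and the level-$j$ cell has the correct sign.

By (8) and $\eta\le1/4$, the lowest nonzero cell dominates the sum. The sum has the correct sign and magnitude at least $\eta^{2h+1}/4$.

**Errors.** The error-free entries of layer 1 have magnitude at most $1/2$. They are integer multiples of $1/(4ns)$, where $s\le T$ is determined by $t$. If $(T+1)\varepsilon<1/(8nT)$, rounding recovers them exactly, so layer 2 uses its error-free gates and writes.

Those gates have norm at most $1$. Each column of layer 2 therefore deviates from its error-free value by at most $(T+1)\sqrt d\,\varepsilon$ in norm. Its error-free norm is at most $T\eta=1/2$. All states stay in range and all responses are correct if, in addition,

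$$
(h+1)(T+1)\sqrt d\,\varepsilon<\eta^{2h+1}/4 .
$$

Both conditions on $\varepsilon$ hold for some $p=O(\log^2T+\log d)$.

**Size.** Layer 2 has at most $d/2+1$ rows and at most $2hr^\nu\le d/2$ columns. Layer 1 has $2h+2$ rows and $O(h^2n+hd)$ entries, which is $o(d^2)$ by (7). Hence $D\le d$ and $N\le d^2$ for large $d$. ∎

### A.7 Corollaries 1 and 2

**Corollary 1.** Assume $\mu(T)>0$ and put $\mu=\min\{\mu(T),1\}$. Below, $C$ denotes constants that depend only on the network. Up to time $T$, the error-free states have norm at most $CT$.

Add errors with entries of magnitude at most $\xi$, and mark perturbed quantities with a tilde. Then

$$
\tilde S_t-S_t=\tilde A_t(\tilde S_{t-1}-S_{t-1})+(\tilde A_t-A_t)S_{t-1}+(\tilde B_t-B_t)+E_t .
$$

Let $\omega_\ell$ be the largest deviation in layer $\ell$ up to time $T$. Since $\|\tilde A_t\|\le1$, the Lipschitz assumption gives

$$
\omega_\ell\le CT\Big(\xi+T\sum_{i<\ell}\omega_i\Big).
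$$

Hence $\omega_\ell\le(CT)^{2L}\xi$. The choice $\xi=\mu/(CT)^{2L+1}$ keeps all states of size $O(T)$ and preserves the sign of every response.

Rescale the states into $[-1,1]$. The resulting network tracks $n$ cues for $T$ trials with $p=\log_2(1/\mu)+O(\log T)$. Theorem 1 gives $p=\Omega(T^{1/D})$, and the bound follows. ∎

**Corollary 2.** Theorem 1(2) shows that $d$ cues can be tracked in every entry of the table.

In the first row, $p=d^{o(1)}$ and $M=d^{O(1)}$. So $T$ eventually exceeds the bounds in Theorems 2(1) and 4. Theorem 2(1) then gives $n\le d$ for diagonal gates. Since $G\le d^2$, Theorem 4 gives $n\le d^{2+o(1)}$ for arbitrary gates. Theorem 3 gives $n\ge d^{2-\delta}$ for DeltaNet, for every fixed $\delta$.

In the second row, put $x=T^{1/d}\ge d^{C_a}$. Then $15dM\le d^{O(a)}(\log x)^a$, which is at most $x$ when $C_a$ and $d$ are large. Thus $T\ge(15DM)^D$, and Theorem 1(1) gives $n\le d$. ∎
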